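\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\ord}{ord}

\title{\bf Sharp H\"older Thresholds for the Well-Posedness of Partially Observed Linear Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad In a partially observed game, each control is a function of an observation that itself depends on the controls. We determine when this circular dependence is harmless, for linear systems with constant coefficient matrices and strategies of linear growth. Each player's own observation noise is nondegenerate, but the noises of different players may be correlated or identical, and the information need not be nested. From the transfer functions we compute two rational numbers $\alpha_1,\alpha_2\in[0,1]$. Every pair of strategies with H\"older exponents $\beta_1,\beta_2$ in the observed path (exponent $0$ means measurable) determines a unique law of play if and only if $\beta_1\ge\alpha_1$ or $\beta_2\ge\alpha_2$. If both inequalities fail, quadratic costs need not be functions of the strategies, and the two observations can reveal a random variable that appears in no equation. For any number of players with measurable strategies, the exact criterion is an ordering condition. We compute the thresholds for the scalar models of Zheng and Shi. In a degenerate case, with one unobserved state added, we show that two natural definitions of admissibility give Stackelberg values whose ratio is unbounded.

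\section{Introduction}

In a Stackelberg game the leader announces a strategy and the follower replies optimally \cite{BO}. The linear-quadratic (LQ) stochastic differential game was studied by Yong \cite{Yong}, and by Shi et al. \cite{SWX} when the players have different exogenous filtrations. Hern\'andez et al. \cite{HHHP} treat closed-loop strategies based on a commonly observed state. Games with noisy observation equations are considered in \cite{ZS0,ZS,LMFZ,SZZ,LS}, and Babichenko \cite{Bab} studies Nash equilibria with private signals.

With noisy observations, a question arises before any optimization. The controls are adapted to the observations, and the observations are driven by the controls. Do two strategies determine what happens? Georgiou and Lindquist \cite{GL} survey this circular dependence for one controller. There are three standard remedies.
\begin{itemize}
\item Allow only Lipschitz feedback \cite{Won,FR}, or feedback that is well posed path by path \cite{GL}.
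\item Allow measurable feedback and apply Girsanov's theorem \cite{DV,CA}. Making all the observations exogenous in this way requires their \emph{joint} noise to be nondegenerate.
\item Decompose the state, and require the control to be adapted also to the uncontrolled observation \cite{Ben,WWX}.
\end{itemize}

Zheng and Shi \cite{ZS} study a game in which the \emph{same} Brownian motion drives both observations, so that the joint noise is degenerate. They use the third remedy. To do so they assume that the leader's information is contained in the follower's, and they remove the state from her observation equation. In their Remark 2.2 they explain that they cannot resolve the circular dependence once she too observes the state.

This paper determines how much regularity of the strategies the circular dependence requires. We assume constant coefficient matrices, nondegenerate noise in each individual observation, and strategies of linear growth. Dimensions and correlations are arbitrary. The results are as follows.

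(1) Each player has a rational \emph{exposure index} $\alpha_j\in[0,1]$. Uniqueness in law holds for all strategies with H\"older exponents $(\beta_1,\beta_2)$ if and only if $\beta_1\ge\alpha_1$ or $\beta_2\ge\alpha_2$ (Theorem \ref{main}). The critical exponents are included. In particular, the leader can make the game well defined on her own: a strategy with exponent $\alpha_2$ works against every measurable reply. The Girsanov and Lipschitz remedies correspond to the indices $0$ and $1$, and intermediate values occur in simple models.

(2) Below both thresholds, the players can hold two shares of a secret that was never fed into the system. If the leader's control reaches the follower's observation, the follower alone can then recover the secret to any prescribed accuracy.

(3) For any number of players and measurable strategies, uniqueness in law is equivalent to the existence of an ordering in which the noise can imitate each player's control, as seen by that player and the earlier ones (Theorem \ref{many}).

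(4) The model left open in \cite[Remark 2.2]{ZS} is well posed for measurable strategies when the state has an independent white noise. The threshold becomes $1/3$ when this noise is replaced by an Ornstein--Uhlenbeck drift (Section 4). When this noise is absent, the phenomenon in (2) occurs in the main model of \cite{ZS} even for controls adapted to the Brownian filtration. It changes the value of an LQ game with one added state (Theorem \ref{gap}).

Several earlier ideas are used. The counterexample builds on Tsirelson's fractional-part drift \cite{Tsi}, whose solution is not strong but is unique in law. We combine it with the idea that separate observers can encode a modular sum which neither of them knows, as in K\"orner and Marton \cite{KM}. The uniqueness proof uses the generalized couplings of Kulik and Scheutzow \cite{KS}, which were developed for fractional noise in \cite{BM,Frac}. In \cite{KS} the energy of the coupling control tends to zero. At our critical exponent it is only bounded, and Lemma \ref{weak} closes this gap. Chaudru de Raynal \cite{CdR} found a sharp H\"older threshold for a different problem, a degenerate Markov diffusion. Theorem \ref{many} is a continuous-time counterpart of Witsenhausen's causality condition \cite{Wit}, and its sufficiency part is an iterated Girsanov argument. I know of no earlier necessary and sufficient condition for the problem considered here.

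Section 2 formulates the problem and defines the index. Section 3 states and proves the main results. Section 4 computes the indices of the scalar models, Section 5 treats the LQ game in the strong formulation, and Section 6 concludes.

\section{Problem Formulation}

Fix $T>0$ and write $\|y\|_t=\sup_{\tau\le t}|y(\tau)|$. Let $\TT=\mathbb R/\mathbb Z$, identified with $[0,1)$. We write $\{a\}$ for the fractional part of $a$ and $|a|_\TT$ for its distance to $\mathbb Z$. The letter $C$ denotes deterministic constants.

There are $m$ players. When $m=2$, player 1 is the follower and player 2 is the leader. The state and the observations satisfy
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dx&=\Big[Ax+\sum_jB_jv_j+g_0(t)\Big]dt+\Sigma\,dW,& x(0)&=x_0,\\
dY_i&=\Big[F_ix+\sum_jD_{ij}v_j+g_i(t)\Big]dt+G_i\,dW,& Y_i(0)&=0,\quad 1\le i\le m.
\end{aligned}\right.
\end{equation}
Here $W$ is a standard Brownian motion, and all dimensions are finite and arbitrary. The following assumptions hold throughout.

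\medskip
{\bf (A1)} The matrices are constant, $x_0$ is deterministic, and $g_0,\dots,g_m$ are bounded, measurable and deterministic.

{\bf (A2)} Each $G_i$ has full row rank.
\medskip

Nothing is assumed about $G_iG_j^\top$ for $i\ne j$. A \emph{quadratic cost} is a functional
\begin{equation}\label{cost}
J=\E\Big[\int_0^T\Phi(t,x,v_1,\dots,v_m)\,dt+\Psi(x(T))\Big],
\end{equation}
where $\Phi(t,\cdot)$ and $\Psi$ are polynomials of degree at most two with bounded measurable coefficients. Player $i$ minimizes such a cost $J_i$.

\begin{definition}
Let $\Gamma_i^0$ be the set of predictable functionals $\gamma_i(t,y)$ of player $i$'s observation path such that $|\gamma_i(t,y)|\le K(1+\|y\|_t)$ for some \emph{growth constant} $K$. For $0<\beta\le1$, let $\Gamma_i^\beta$ consist of those that also satisfy, for some $K$,
\begin{equation}\label{holder}
|\gamma_i(t,y)-\gamma_i(t,y')|\le K\big(\|y-y'\|_t^\beta+\|y-y'\|_t\big).
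\end{equation}
\end{definition}
These classes decrease as $\beta$ increases, and $\Gamma_i^1$ is the Lipschitz class.

\begin{definition}
An \emph{outcome} of a profile $\gamma=(\gamma_1,\dots,\gamma_m)$ consists of a filtered probability space, an $\F_t$-Brownian motion $W$, and continuous adapted processes $x$ and $Y=(Y_1,\dots,Y_m)$ that satisfy \eqref{sys} with $v_i(t)=\gamma_i(t,Y_i)$. Its \emph{law} is the law of $(W,Y)$. The $\sigma$-algebra $\F_0$ need not be trivial.
\end{definition}

\begin{Remark}\label{selfc}
Suppose that each $v_i$ is bounded and progressively measurable for the filtration of the observation $Y_i$ that the controls generate. Then $v_i$ agrees $dt\otimes\PP$-a.e. with a bounded predictable functional of $Y_i$. Such controls therefore form an outcome of a profile in $\prod_i\Gamma_i^0$. For a Lipschitz profile, Picard iteration gives a pathwise unique outcome, which is a functional of $W$.
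\end{Remark}

Let $\mu_i$ be the law of $G_iW$. We write $\gamma^n\to\gamma$ if the profiles have a common growth constant and $\gamma_i^n\to\gamma_i$ in $dt\otimes\mu_i$-measure for each $i$.

We next put \eqref{sys} in input-output form. For a real rational matrix $R(s)\ne0$, let $\ord R$ be the integer $e$ for which $s^eR(s)$ has a finite nonzero limit as $s\to\infty$. Set $\ord0=\infty$. The matrix is \emph{proper} if $\ord R\ge0$, \emph{strictly proper} if $\ord R\ge1$, and \emph{biproper} if it is proper and has a proper inverse. A proper $R$ acts on bounded measurable functions by
\[
(Ru)(t)=R(\infty)u(t)+\int_0^tk(t-\tau)u(\tau)\,d\tau,
\]
where $k$ has Laplace transform $R-R(\infty)$. Products correspond to compositions, and $s^{-1}$ is integration from $0$. Let $\|R\|$ be the operator norm for $\|\cdot\|_T$.

Stack the matrices $F_i,G_i,D_{ij}$ over $i$ into $F,G,D_j$, and put
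\[
N=s^{-1}\big[G+F(sI-A)^{-1}\Sigma\big],\qquad H_j=s^{-1}\big[D_j+F(sI-A)^{-1}B_j\big].
\]
Let $H_{ij}$ be the block of $H_j$ that belongs to $Y_i$, and write $N\dot W:=(sN)W$. Once $x$ is defined by the first equation of \eqref{sys}, the others are equivalent to
\begin{equation}\label{io}
Y=y^0+N\dot W+\sum_jH_jv_j,
\end{equation}
where $y^0$ is deterministic. Replacing $W$ by $W+\int_0^\cdot q\,dt$ adds $Nq$ to the right side.

\begin{definition}
For strictly proper $N,H$ with the same number of rows, let
\begin{equation}\label{index}
\alpha(N,H)=\sup\bigg\{\Big(1-\frac{\ord(\lambda H)}{\ord(\lambda N)}\Big)^+:\ \lambda\text{ a rational row vector},\ \ord\lambda=0,\ \lambda H\neq0\bigg\},
\end{equation}
with $1/\infty=0$ and $\sup\emptyset=0$. The \emph{exposure index} of player $j$ is $\alpha_j=\alpha(N,H_j)$. For a coalition $S\ni j$, define $\alpha_j^S$ in the same way, using only the rows that belong to $(Y_i)_{i\in S}$.
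\end{definition}

A row $\lambda$ is a causal filter of the pooled observations. At a high frequency $\omega$, the noise in $\lambda Y$ has size $\omega^{-\ord(\lambda N)}$, while a unit control of player $j$ has an effect of size $\omega^{-\ord(\lambda H_j)}$. Thus $\alpha_j>0$ means that, in some such filter, player $j$ can rise above the noise. By (A2), a single player's rows always give $\ord(\lambda N)=1$. Hence
\begin{equation}\label{single}
\alpha_j^{\{j\}}=0\quad\text{for every }j.
\end{equation}

\section{Main Result}

\begin{theorem}\label{main}
Let {\rm (A1), (A2)} hold, let $m=2$, and let $\beta_1,\beta_2\in[0,1]$. Every pair in $\Gamma=\Gamma_1^{\beta_1}\times\Gamma_2^{\beta_2}$ has an outcome, and the following are equivalent.
\begin{enumerate}
\item[(a)] $\beta_1\ge\alpha_1$ or $\beta_2\ge\alpha_2$.
\item[(b)] For each $\gamma\in\Gamma$, all outcomes have the same law.
\item[(c)] For each $\gamma\in\Gamma$, every quadratic cost takes the same value on all outcomes.
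\item[(d)] Whenever Lipschitz pairs $\gamma^n$ converge to some $\gamma\in\Gamma$, the laws of their outcomes converge weakly.
\item[(e)] In every outcome of every $\gamma\in\Gamma$, the process $Y$ is independent of $\F_0$.
\end{enumerate}
Suppose that {\rm (a)} fails and $H_{12}\ne0$. Then for each $\eta>0$, some bounded $\gamma\in\Gamma$ has an outcome with an $\F_0$-measurable variable $\theta$, uniform on $\TT$, such that
\begin{equation}\label{learn}
\E\,|\hat\theta(Y_1)-\theta|_\TT\le\eta
\end{equation}
for a functional $\hat\theta$ of the follower's observation alone. If $H_{12}=0$, then $Y_1$ is independent of $\F_0$ in every outcome.
\end{theorem}

\begin{theorem}\label{many}
Let {\rm (A1), (A2)} hold, with any number $m$ of players. Every profile in $\prod_i\Gamma_i^0$ has an outcome, and the following are equivalent.
\begin{enumerate}
\item[(i)] Every nonempty coalition $S$ has a member $j$ with $\alpha_j^S=0$.
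\item[(ii)] The players can be numbered so that $\alpha_k^{\{1,\dots,k\}}=0$ for all $k$.
\item[(iii)] For each such profile, all outcomes have the same law.
\item[(iv)] In every outcome of every such profile, $Y$ is independent of $\F_0$.
\end{enumerate}
\end{theorem}

For example, take $dY_i=v_i\,dt+dW_i$ for $i=1,2$, and $dY_3=v_3\,dt+dW_1+dW_2$. Any two of these players form a well-posed system. The three together do not, since $\lambda=(1,1,-1)$ gives each of them index $1$.

\subsection{Preliminary Results}

\subsubsection{Computation of the Index}

Let $N,H$ be as in \eqref{index}. The proper rational functions form a principal ideal domain, whose nonzero ideals are generated by the powers of $s^{-1}$. The Smith normal form over this ring (see \cite{VLK}) gives biproper matrices $U,V$ with $UNV=\Delta$. The only nonzero entries of $\Delta$ are $\Delta_{kk}=s^{-r_k}$ for $k\le\operatorname{rank}N$. Put $r_k=\infty$ for the remaining rows. Let $U_k$ be the $k$th row of $U$, and put $d_k=\ord(U_kH)$.

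\begin{lemma}\label{smith}
We have $\alpha(N,H)=\max_{k:\,d_k<\infty}(1-d_k/r_k)^+$, where an empty maximum is $0$. In particular the index is rational. It vanishes if and only if $H=NQ$ for a proper $Q$.
\end{lemma}

\begin{proof}
Call the maximum $a$. Taking $\lambda=U_k$ gives $\alpha(N,H)\ge a$, which settles the case $a=1$. If $a<1$, then $d_k\ge(1-a)r_k$ for every $k$. Write a row of order $0$ as $\lambda=\sum_k\ell_kU_k$, with $e_k=\ord\ell_k\ge0$. Then
\[
\ord(\lambda H)\ge\min_k(e_k+d_k)\ge(1-a)\min_k(e_k+r_k)=(1-a)\ord(\lambda N),
\]
so $\alpha(N,H)\le a$. Finally, $UH=\Delta\widetilde Q$ has a proper solution $\widetilde Q$ exactly when $d_k\ge r_k$ for all $k$.
\end{proof}

So index $0$ means that a causal shift of the noise imitates the control exactly. A positive index measures the price of imitating it approximately.

\begin{lemma}\label{mask}
Let $0<\beta<1$ and $\alpha(N,H)\le\beta$. There are proper matrices $Q_\ep$ such that, as $\ep\downarrow0$,
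\begin{equation}\label{maskest}
\|H-NQ_\ep\|\le C\ep^{1-\beta},\qquad \|Q_\ep\|\le C\ep^{-\beta},\qquad \|s^{-1}Q_\ep\|=o(\ep^{-\beta}).
\end{equation}
\end{lemma}

\begin{proof}
Since $\alpha(N,H)<1$, we have $U_kH=0$ whenever $r_k=\infty$. Take $Q_\ep=V\widetilde Q$, where row $k$ of $\widetilde Q$ is $s^{r_k}\chi_kU_kH$ for $k\le\operatorname{rank}N$, and the other rows vanish. The scalar functions $\chi_k$ are chosen below. Row $k$ of $U(H-NQ_\ep)$ is then $(1-\chi_k)U_kH$ for $k\le\operatorname{rank}N$, and zero otherwise.

If $d_k\ge r_k$, take $\chi_k=1$. Otherwise write $d=d_k<r=r_k$ and take
\[
\chi_k(s)=\chi(hs),\qquad \chi(z)=1-\big(1-(1+z)^{-r}\big)^d,\qquad h=\ep^{(1-\beta)/d}.
\]
The functions $z^{-d}(1-\chi)$, $z^{r-d}\chi$ and $z^{r-d-1}\chi$ are proper and have poles only at $-1$. Their kernels are therefore integrable on $(0,\infty)$, and the substitution $z=hs$ preserves the $L^1$ norm of a kernel. Hence
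\[
\|s^{-d}(1-\chi_k)\|\le Ch^d,\qquad\|s^{r-d}\chi_k\|\le Ch^{d-r},\qquad\|s^{r-d-1}\chi_k\|\le Ch^{d-r+1}.
\]
The row $s^dU_kH$ is proper and independent of $\ep$. Also $h^d=\ep^{1-\beta}$, and $(1-\beta)r\le d$ gives $h^{d-r}\le\ep^{-\beta}$ for $\ep\le1$. This proves \eqref{maskest}.
\end{proof}

\subsubsection{Existence and Stability of Outcomes}

By Gronwall's inequality, every outcome of a profile with growth constant $K$ satisfies
\begin{equation}\label{growth}
\|x\|_t+\|Y\|_t+\|v\|_t\le C_K(1+\|W\|_t).
\end{equation}
We use Girsanov's theorem in the following form \cite[Section 3.5]{KaS}. Let $q$ be progressively measurable, with $|q(t)|\le C(1+\|W\|_t)$. Then
\[
\mathcal E^q(t)=\exp\Big(-\int_0^tq\cdot dW-\frac12\int_0^t|q|^2d\tau\Big)
\]
is a martingale, by Novikov's criterion on short intervals. Under $\mathcal E^q(T)\cdot\PP$, the process $W+\int_0^\cdot q\,dt$ is a Brownian motion.

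\begin{lemma}\label{stab}
Every profile $\gamma\in\prod_i\Gamma_i^0$ is a limit of Lipschitz profiles. Suppose that $\gamma^n\to\gamma$, and let $P_n$ be the law of an outcome of $\gamma^n$. Then $(P_n)$ is tight, and each limit point is the law of an outcome of $\gamma$. Quadratic costs converge along the corresponding subsequence. In particular, $\gamma$ has an outcome.
\end{lemma}

\begin{proof}
Consider step processes whose values are bounded Lipschitz functions of finitely many past values of $y$. They are dense among the predictable elements of $L^2(dt\otimes\mu_i)$. Clipping each coordinate at $\pm K(1+\|y\|_t)$ gives Lipschitz profiles $\bar\gamma^l\to\gamma$.

Let $\mathcal P_K$ be the weak closure of the set of laws of outcomes with growth constant $K$. It is compact, because the derivative of $Y-GW$ is bounded by $C(1+\|W\|_T)$. Fourth moments of $\|Y\|_T$ are bounded on $\mathcal P_K$.

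In any such outcome, (A2) allows us to write $Y_i=G_i(W+\int q\,dt)$ with $|q|\le C(1+\|W\|_t)$. By Girsanov's theorem, the relative entropy of the law of $Y_i$ with respect to $\mu_i$ is at most $\frac12\E\int|q|^2dt\le C$. By lower semicontinuity, this bound holds on all of $\mathcal P_K$. The laws of $Y_i$ are thus uniformly absolutely continuous with respect to $\mu_i$. Together with the moment bound, this gives
\begin{equation}\label{unif}
\sup_{P\in\mathcal P_K}\E_P\int_0^T|\gamma_i^n-\gamma_i|^2(t,Y_i)\,dt\longrightarrow0,
\end{equation}
and the same holds for $\bar\gamma^l$ in place of $\gamma^n$.

Let $P_n\to P$ along a subsequence. Independence of the increments of $W$ from the past of $(W,Y)$ passes to the limit. So under $P$, $W$ is a Brownian motion for the filtration of $(W,Y)$. Each map $y\mapsto\bar\gamma^l(\cdot,y)\in L^2(0,T)$ is continuous. Letting $n\to\infty$ and then $l\to\infty$, and using \eqref{unif}, we find that the law of $(W,Y,\gamma^n(Y))$ under $P_n$ converges to that of $(W,Y,\gamma(Y))$ under $P$. Here the first two components carry the uniform topology and the third the $L^2$ topology. In this topology \eqref{io} defines a closed set, so $P$ is the law of an outcome. The variable inside the expectation in \eqref{cost} is a continuous function of $(W,v)$, and it is uniformly integrable by \eqref{growth}. Hence the costs converge.
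\end{proof}

\subsection{Sufficient Conditions}

\subsubsection{Measurable Strategies}

\begin{proposition}\label{order}
If $\alpha_k^{\{1,\dots,k\}}=0$ for every $k$, then all outcomes of a profile in $\prod_i\Gamma_i^0$ have the same law.
\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. By Lemma \ref{smith}, $H_m=NQ$ with $Q$ proper. Given an outcome, put $q=Qv_m$ and $\widetilde W=W+\int q\,dt$. By \eqref{growth}, $\widetilde W$ is a Brownian motion under $\widetilde\PP=\mathcal E^q(T)\cdot\PP$. Moreover,
\[
Y=y^0+N\dot{\widetilde W}+\sum_{j<m}H_j\gamma_j(Y_j).
\]
Thus $(\widetilde W,Y_1,\dots,Y_{m-1})$ gives an outcome of the system without player $m$. Its $\widetilde\PP$-law is determined by the induction hypothesis. The processes $Y_m$, $v_m$, $q$ and $W$ are, in this order, fixed nonanticipative functionals of it. Since
\[
\frac{d\PP}{d\widetilde\PP}=\exp\Big(\int_0^Tq\cdot d\widetilde W-\frac12\int_0^T|q|^2dt\Big),
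\]
the $\PP$-law of $(W,Y)$ is determined too.
\end{proof}

\subsubsection{H\"older Strategies}

The next lemma is what allows us to reach the critical exponent.

\begin{lemma}\label{weak}
Let $q_n$ be progressively measurable, with $|q_n|\le C$ and $\|\int_0^\cdot q_n\,dt\|_T\le\delta_n$ for constants $\delta_n\to0$. Then $\mathcal E^{q_n}(T)\to1$ weakly in $L^2(\PP)$.
\end{lemma}

\begin{proof}
We have $\mathcal E^{q_n}(T)=1-\int_0^T\mathcal E^{q_n}q_n\cdot dW$. The integrands are bounded in the Hilbert space of square-integrable progressively measurable processes. For $a<b$ and a bounded $\F_a$-measurable vector $\xi$, the martingale property gives
\[
\Big|\E\int_a^b\mathcal E^{q_n}(t)\,\xi\cdot q_n(t)\,dt\Big|=\Big|\E\Big[\mathcal E^{q_n}(T)\,\xi\cdot\int_a^bq_n\,dt\Big]\Big|\le2\delta_n\|\xi\|_\infty.
\]
Step processes are dense, so the integrands tend weakly to zero. The It\^o integral is a bounded linear map, and is therefore weakly continuous.
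\end{proof}

\begin{proposition}\label{uniq}
Let $m=2$, $0<\beta\le1$ and $\beta\ge\alpha_2$. Then all outcomes of a pair in $\Gamma_1^0\times\Gamma_2^\beta$ have the same law.
\end{proposition}

\begin{proof}
\emph{Step 1: making the follower's observation exogenous.} Multiply $Y_1$ by a constant invertible matrix and rotate $W$, so that $G_1=(I\ \ 0)$. This changes neither the classes nor the indices. Split $W=(W',W'')$ and $N=(N_{ik})_{i,k=1,2}$ accordingly. Then $sN_{11}$ is biproper, so $L=(-N_{21}N_{11}^{-1}\ \ I)$ is proper. Write $LN=(0\ \ N^\circ)$ and $H^\circ=LH_2$. If $W''$ has no components, read $N^\circ=0$ and $Q_\ep=0$ below.

Given an outcome, apply $L$ to \eqref{io}. This yields
\begin{equation}\label{red}
Y_2=Z(Y_1)+N^\circ\dot W''+H^\circ\gamma_2(Y_2),\qquad Z(Y_1):=N_{21}N_{11}^{-1}Y_1+Ly^0+LH_1\gamma_1(Y_1).
\end{equation}
The functional $Z$ is nonanticipative and takes values in continuous paths. If $\ord\lambda=0$, then $\ord(\lambda L)=0$. Therefore $\alpha(N^\circ,H^\circ)\le\alpha_2\le\beta$.

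By \eqref{growth} and Girsanov's theorem, $(Y_1,W'')$ is a Brownian motion under an equivalent measure $\widetilde\PP$. Since $sN_{11}$ is biproper, the first block of \eqref{io} expresses $W'$ as a fixed nonanticipative functional of $(Y_1,W'',Y_2)$. The same then holds for $x$ and for the drift of $Y_1$, which is the integrand in $d\PP/d\widetilde\PP$. It is thus enough to determine the $\widetilde\PP$-law of $(Y_1,W'',Y_2)$.

If $\beta=1$, then \eqref{red} is a Volterra equation with a Lipschitz nonlinearity, and it determines $Y_2$ path by path. From now on let $\beta<1$.

\emph{Step 2: Lipschitz approximation.} For $0<\ep\le1$, define coordinate by coordinate
\[
\gamma^\ep(t,y)=\inf_{y'}\big\{\gamma_2(t,y')+2K\ep^{\beta-1}\|y-y'\|_t\big\}.
\]
The infimum may be taken over a countable dense set, so $\gamma^\ep$ is predictable. Since $u^\beta+u\le\ep^\beta+2\ep^{\beta-1}u$ for $u\ge0$, we have $|\gamma^\ep-\gamma_2|\le C\ep^\beta$. Also $\gamma^\ep$ is Lipschitz.

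With $\gamma^\ep$ in place of $\gamma_2$, equation \eqref{red} has a pathwise unique solution $\mathcal S_\ep(Y_1,W'')$. Let $\nu_\ep$ be the law of $(b',b'',\mathcal S_\ep(b',b''))$ for a standard Brownian motion $(b',b'')$. This law does not depend on the outcome.

\emph{Step 3: coupling.} Take $Q_\ep$ from Lemma \ref{mask}, applied to $(N^\circ,H^\circ)$. Define $\bar Y$ by
\begin{equation}\label{couple}
\bar Y=Y_2-(H^\circ-N^\circ Q_\ep)e,\qquad e=\gamma_2(Y_2)-\gamma^\ep(\bar Y).
\end{equation}
The matrix $H^\circ-N^\circ Q_\ep$ is strictly proper, so Picard iteration gives a unique continuous adapted solution. Put $q_\ep=Q_\ep e$ and $W''_\ep=W''+\int q_\ep\,dt$. Substituting \eqref{red} into \eqref{couple} gives
\begin{equation}\label{shifted}
\bar Y=Z(Y_1)+N^\circ\dot W''_\ep+H^\circ\gamma^\ep(\bar Y),\qquad\text{that is,}\qquad\bar Y=\mathcal S_\ep(Y_1,W''_\ep).
\end{equation}

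Let $\rho=\|Y_2-\bar Y\|_T$. By \eqref{holder} and \eqref{maskest},
\[
\|e\|_T\le C(\rho^\beta+\rho+\ep^\beta),\qquad \rho\le C\ep^{1-\beta}\|e\|_T.
\]
So the finite number $u=\rho/\ep$ satisfies $u\le C(u^\beta+\ep^{1-\beta}u+1)$. For small $\ep$ this forces $u\le C$, and then $\|e\|_T\le C\ep^\beta$. Using \eqref{maskest} again, we obtain the deterministic bounds
\begin{equation}\label{close}
\|Y_2-\bar Y\|_T\le C\ep,\qquad |q_\ep|\le C,\qquad\|W''_\ep-W''\|_T\le o(1).
\end{equation}

\emph{Step 4: passage to the limit.} Let $\mathcal E_\ep$ be the Girsanov density, relative to $\widetilde\PP$, under which $(Y_1,W''_\ep)$ is a Brownian motion. For bounded Lipschitz $\phi$, \eqref{shifted} and \eqref{close} give
\[
\int\phi\,d\nu_\ep=\widetilde\E\big[\mathcal E_\ep\,\phi(Y_1,W''_\ep,\bar Y)\big]=\widetilde\E\big[\mathcal E_\ep\,\phi(Y_1,W'',Y_2)\big]+o(1).
\]
By Lemma \ref{weak}, the right side tends to $\widetilde\E\,\phi(Y_1,W'',Y_2)$. Hence the required law is $\lim_{\ep\to0}\nu_\ep$, whichever outcome we started from.
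\end{proof}

\subsection{Necessary Conditions}

The construction runs over stages that accumulate at time $0$. In each stage, every player holds a share in $\TT$ and writes it, through his control, into a nearly noiseless linear functional of the pooled observations. This functional is a sum of terms, each of which one player can compute. Those terms become the new shares. The individual shares are scrambled by the noise, but their sum is almost conserved. Since there is no first stage, nothing determines the sum.

\begin{proposition}\label{secret}
Let $m\ge1$, let $0<\beta_j<\alpha_j$ for every $j$, and let $\eta>0$. There exist
\begin{itemize}
\item bounded strategies $\gamma_j\in\Gamma_j^{\beta_j}$ that vanish after time $T/2$,
\item bounded Lipschitz real functionals $c_j$ of $Y_j|_{[0,T/2]}$, and
\item a Borel functional $\Theta$ of $Y$ with values in $\TT$,
\end{itemize}
with the following property. For every probability measure $\pi$ on $\TT$, some outcome of $\gamma$ carries an $\F_0$-measurable variable $\theta$ with law $\pi$ such that
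\begin{equation}\label{sec}
\Theta(Y)=\theta\quad\text{a.s.},\qquad \E\Big|\sum_jc_j(Y_j)-\theta\Big|_\TT\le\eta.
\end{equation}
If $\pi$ is a point mass, the law of this outcome is a limit of laws of outcomes of Lipschitz profiles that converge uniformly to $\gamma$.
\end{proposition}

\begin{proof}
\emph{Step 1: a local identity.} For each $j$, use \eqref{index} to choose a row $\lambda_j$ of order $0$ and a number $\nu_j$ such that
\begin{equation}\label{nu}
\frac1{r_j}<\nu_j<\frac{1-\beta_j}{d_j},\qquad\text{where now } r_j=\ord(\lambda_jN),\quad d_j=\ord(\lambda_jH_j).
\end{equation}
Let $p$ be a monic polynomial for which all the rows $p\lambda_j$, $p\lambda_jN$ and $p\lambda_jH_i$ are polynomial. For $\varphi\in C_c^\infty(0,T)$ and a row $R$ with $pR$ polynomial, write $R^*\varphi=(pR)(-\partial_t)\varphi$. Its support lies in that of $\varphi$.

For such a row $R$, if it is proper, we have $p(\partial_t)(Ru)=(pR)(\partial_t)u$ in the sense of distributions. Apply $\lambda=\lambda_j$ to \eqref{io}, test against $p(-\partial_t)\varphi$, and integrate the noise term by parts. This gives the pathwise identity
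\begin{equation}\label{local}
\int_0^T(\lambda^*\varphi)(Y-y^0)\,dt=\int_0^T\big((\lambda N)^*\varphi\big)\,dW+\sum_i\int_0^T\big((\lambda H_i)^*\varphi\big)\,v_i\,dt.
\end{equation}

\emph{Step 2: writing and reading.} For $k\ge2$, let $t_k=T/k$ and $\ep_k=2^{-k}$. Stage $k$ is the interval $(t_{k+1},t_k]$, so stage $k+1$ precedes stage $k$. Divide stage $k$ into consecutive intervals $I_{k,0},\dots,I_{k,m}$ of equal length $l_k\asymp k^{-2}$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$. For $1\le j\le m$, put
\[
\varphi_{k,j}(t)=\omega^{-\deg p}\,\varphi\Big(\frac{t-\inf I_{k,j}}{l_k}\Big)\cos\omega t,\qquad\omega=\ep_k^{-\nu_j}.
\]
Let $R$ be one of the rows in Step 1, of finite order $e$, so that $pR$ has degree $\deg p-e$. Since $\omega l_k\to\infty$, the leading term of $R^*\varphi_{k,j}$ is the one in which $\deg p-e$ derivatives fall on the cosine. The other terms are $O(\omega^{-e}/(\omega l_k))$. Hence, for large $k$,
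\begin{equation}\label{osc}
\|R^*\varphi_{k,j}\|_T\le C\omega^{-e},\qquad\|R^*\varphi_{k,j}\|_{L^2}^2\ge C^{-1}l_k\,\omega^{-2e}.
\end{equation}
Define the following functions, all supported in $I_{k,j}$:
\[
\psi_{k,j}=\lambda_j^*\varphi_{k,j},\qquad
w_{k,j}=\ep_k\frac{\big((\lambda_jH_j)^*\varphi_{k,j}\big)^\top}{\|(\lambda_jH_j)^*\varphi_{k,j}\|_{L^2}^2},\qquad
\kappa_{k,j}=\ep_k^{-1}(\lambda_jN)^*\varphi_{k,j}.
\]
By \eqref{osc}, $|\psi_{k,j}|\le C$, $|w_{k,j}|\le Ck^2\ep_k^{1-\nu_jd_j}$ and $|\kappa_{k,j}|\le C\ep_k^{\nu_jr_j-1}$, with $\kappa_{k,j}=0$ if $r_j=\infty$. The inequalities in \eqref{nu} are strict. So there is a $k_0\ge2$, which we may enlarge, such that for $k\ge k_0$
\begin{equation}\label{sizes}
\|\psi_{k,j}\|_{L^1}\le1,\qquad\|w_{k,j}\|_T\le k^{-2}\ep_k^{\beta_j},\qquad\|\kappa_{k,j}\|_{L^2}\le k^{-2}.
\end{equation}

Let $\psi_{k,j}^{(i)}$ be the block of $\psi_{k,j}$ that multiplies $Y_i$. Player $i$'s share after stage $k$, and the sum of the shares, are
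\[
a_{k,i}=\ep_k^{-1}\sum_j\int_0^T\psi_{k,j}^{(i)}(Y_i-y_i^0)\,dt,\qquad\Theta_k=\sum_ia_{k,i}.
\]
The intervals $I_{k,j}$ are disjoint. So for any random scalars $b_j$, identity \eqref{local} shows that
\begin{equation}\label{read}
v_j=b_jw_{k,j}\ \text{ during stage $k$ for all }j\quad\Longrightarrow\quad\Theta_k=\sum_jb_j+\sum_j\int_0^T\kappa_{k,j}\,dW.
\end{equation}

\emph{Step 3: the strategies.} Let $\sigma_k$ be the continuous $1$-periodic function that equals $a$ for $a\in[0,1-k^{-2}]$ and is affine on $[1-k^{-2},1]$. It takes values in $[0,1]$, and its Lipschitz constant is at most $k^2$. Let $\xi_{k,j}$ be $\ep_k^{-1}$ times the increment of the first coordinate of $Y_j$ over $I_{k,0}$. Set
\begin{equation}\label{strat}
c_{k,j}=\sigma_k(a_{k+1,j}-\xi_{k,j})+\sigma_k(\xi_{k,j}),\qquad\gamma_j(t,Y_j)=\sum_{k\ge k_0}c_{k,j}\,w_{k,j}(t).
\end{equation}
The dither $\xi_{k,j}$ makes it unlikely that either argument falls where $\sigma_k$ differs from the fractional part.

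The functional $c_{k,j}$ depends only on $Y_j$ up to the end of $I_{k,0}$, so $\gamma_j$ is predictable. It takes values in $[0,2]$ and has Lipschitz constant at most $Ck^2/\ep_k$. Its $\beta_j$-H\"older constant is therefore at most $C(k^2/\ep_k)^{\beta_j}$. At each time at most one term of the sum in \eqref{strat} is nonzero. By \eqref{sizes}, $\gamma_j$ is bounded and belongs to $\Gamma_j^{\beta_j}$.

\emph{Step 4: conservation of the sum.} Suppose that all players use \eqref{strat} during stage $k$. All controls vanish on $I_{k,0}$. Hence, given $\F_{t_{k+1}}$, the variable $\xi_{k,j}$ is Gaussian. The first row of $G_j$ is nonzero, so its conditional variance is at least $C^{-1}l_k\ep_k^{-2}$. This exceeds $1$ if $k_0$ is large.

The fractional part of a Gaussian variable with variance at least $1$ has density at most $2$. Also, $a_{k+1,j}$ is $\F_{t_{k+1}}$-measurable. So each of the $2m$ arguments of $\sigma_k$ in \eqref{strat} has fractional part above $1-k^{-2}$ with probability at most $2k^{-2}$. Outside these events, $c_{k,j}\equiv a_{k+1,j}\pmod1$ for all $j$. Since $|\cdot|_\TT\le\frac12$, relations \eqref{read} and \eqref{sizes} give
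\begin{equation}\label{cons}
\E|\Theta_k-\Theta_{k+1}|_\TT\le3mk^{-2}.
\end{equation}

\emph{Step 5: inserting the secret.} Let $\theta$ have law $\pi$ and be independent of $W$. For $n>k_0$, use the controls
\begin{equation}\label{approx}
v_j=\mathbf 1_{\{j=1\}}\,\theta\,w_{n,1}+\sum_{k_0\le k<n}c_{k,j}\,w_{k,j}.
\end{equation}
They are defined by a finite recursion. Apply \eqref{read} in stage $n$, and \eqref{cons} in the later stages. For $k_0\le k\le n$, this gives
\begin{equation}\label{tail}
\E|\Theta_k-\theta|_\TT\le3m\sum_{l\ge k}l^{-2}\le\frac{6m}k.
\end{equation}

The controls are uniformly bounded, so the laws of $(\theta,W,Y)$ are tight. Take a limit point as $n\to\infty$. Under it, $W$ is a Brownian motion for the filtration generated by $\theta$, $W$ and $Y$. The functional
\[
\Big\|Y-y^0-N\dot W-\sum_jH_j\gamma_j(Y_j)\Big\|_T
\]
is continuous in $(W,Y)$, and it is at most $Ct_n$ under \eqref{approx}. So the limit is an outcome of $\gamma$. Each $\Theta_k$ is continuous, so \eqref{tail} holds in the limit for all $k\ge k_0$.

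By the Borel--Cantelli lemma, $\Theta_{k^2}\to\theta$ in $\TT$ almost surely. Let $\Theta$ be this limit where it exists, and $0$ elsewhere. Put $c_j=c_{k_0,j}$. By \eqref{read} and \eqref{tail}, the expectation in \eqref{sec} is at most $7m/k_0$, which is at most $\eta$ for large $k_0$. Finally, when $\theta$ is constant, \eqref{approx} is a Lipschitz profile, and it converges uniformly to $\gamma$ by \eqref{sizes}.
\end{proof}

\subsection{Proofs of the Main Theorems}

In both theorems, existence is Lemma \ref{stab}.

\begin{proof}[Proof of Theorem \ref{many}]
Assume (i). Choose player $m$ with index $0$ in the full coalition, then player $m-1$ with index $0$ among the remaining players, and so on. This gives (ii). Proposition \ref{order} shows that (ii) implies (iii).

Assume (iii). An outcome remains an outcome after conditioning on an event of $\F_0$ of positive probability. So such conditioning does not change the law of $Y$, which is (iv).

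If (i) fails for $S$, let the players outside $S$ use the zero control. Apply Proposition \ref{secret} to the system formed by $S$, with $\pi$ uniform. Then (iv) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (a). Statements (a)--(e) are symmetric in the players, so let $\beta_2\ge\alpha_2$. If $\beta_2>0$, Proposition \ref{uniq} gives (b). If $\beta_2=0$, then $\alpha_2=0$, and (b) follows from \eqref{single} and Proposition \ref{order}. By Lemma \ref{stab}, (b) implies (c) and (d). It implies (e) by the conditioning argument above.

Now suppose that (a) fails. By increasing the exponents slightly, we may assume that $0<\beta_j<\alpha_j$ for $j=1,2$. Apply Proposition \ref{secret}. Taking $\pi$ uniform contradicts (e). The outcomes for $\theta=0$ and $\theta=\frac12$ have mutually singular laws. Interleaving their Lipschitz approximations contradicts (d).

To contradict (c), modify the strategies after $T/2$. Let the first coordinates $(v_1^1,v_2^1)$ of the controls be
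\[
(\cos2\pi c_1,\ \cos2\pi c_2)\ \text{ on }(T/2,3T/4],\qquad(\sin2\pi c_1,\ -\sin2\pi c_2)\ \text{ on }(3T/4,T].
\]
The new pair still lies in $\Gamma$, and each outcome continues from time $T/2$ to an outcome of the new pair. We have
\[
\int_{T/2}^Tv_1^1v_2^1\,dt=\frac T4\cos2\pi(c_1+c_2).
\]
For small $\eta$, \eqref{sec} shows that the expectation is positive when $\theta=0$ and negative when $\theta=\frac12$.

Next let $H_{12}\ne0$, and take $\theta$ uniform. Choose a constant row $\lambda=(\lambda^{(1)},0)$ with $\lambda H_2\ne0$, and a nonzero $\varphi\in C_c^\infty(T/2,T)$. Identity \eqref{local} holds for this $\lambda$ with a suitable $p$. The function $g=(\lambda H_2)^*\varphi$ is nonzero, since a nontrivial linear differential equation with constant coefficients has no nonzero compactly supported solution. After $T/2$, let $v_1=0$ and $v_2=\Lambda c_2\,g^\top/\|g\|_{L^2}^2$, where $\Lambda>0$. By \eqref{local},
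\[
\hat\theta:=c_1+\Lambda^{-1}\int_0^T(\lambda^*\varphi)(Y-y^0)\,dt=c_1+c_2+\Lambda^{-1}\int_0^T\big((\lambda N)^*\varphi\big)\,dW.
\]
The first expression involves only $Y_1$. Using \eqref{sec} with $\eta/2$ and taking $\Lambda$ large gives \eqref{learn}.

If $H_{12}=0$, then $(W,Y_1)$ gives an outcome of a one-player system. So $Y_1$ is independent of $\F_0$, by \eqref{single} and Theorem \ref{many}.
\end{proof}

\begin{corollary}\label{game}
Let $m=2$, and suppose that $\beta\ge\alpha_2$ or $\alpha_1=0$. Then $J_1$ and $J_2$ are well-defined, sequentially continuous functions on $\Gamma_1^0\times\Gamma_2^\beta$. For each announcement $\gamma_2\in\Gamma_2^\beta$,
\[
\inf_{\gamma_1\in\Gamma_1^0}J_1(\gamma_1,\gamma_2)=\inf_{\gamma_1\in\Gamma_1^1}J_1(\gamma_1,\gamma_2).
\]
If the players are restricted to nonempty sequentially compact subsets of these classes, a Stackelberg equilibrium exists, with the follower's ties broken in favour of the leader.
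\end{corollary}

\begin{proof}
Continuity and the equality follow from Theorem \ref{main} and Lemma \ref{stab}. Under compactness, the graph of the follower's best replies is nonempty and sequentially compact. So $J_2$ attains its minimum on it.
\end{proof}

\section{Explicit Indices for Two Scalar Models}

Let $W$ and $\bar W$ now be independent scalar Brownian motions, and let $f_1B_1B_2\ne0$. Consider
\begin{equation}\label{scalar}
dx=(Ax+B_1v_1+B_2v_2)\,dt+c\,dW+d\zeta,\qquad dY_1=f_1x\,dt+dW,
\end{equation}
together with one of two observations for the leader:
\[
\text{(I)}\quad dY_2=v_2\,dt+dW,\qquad\qquad\text{(II)}\quad dY_2=f_2x\,dt+dW,\quad f_2\ne f_1.
\]
Deterministic drift terms affect only $y^0$ and are omitted. With $\zeta=\bar c\bar W$, model (I) is the constant-coefficient case of the model in \cite{ZS}, and model (II) is that of their Remark 2.2.

We compare three disturbances $\zeta$, with $\bar c\ne0$:
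\begin{itemize}
\item \emph{white}: $\zeta=\bar c\bar W$;
\item \emph{persistent}: $d\zeta=X\,dt$, where $dX=-\kappa X\,dt+\bar c\,d\bar W$ is a second state;
\item \emph{absent}: $\zeta=0$.
\end{itemize}
Let $E(s)$ be $\bar c$, $\bar c/(s+\kappa)$ and $0$ in these three cases, and put $R=(s-A)^{-1}$. Setting $f_2=0$ in model (I), we have in both models
\[
N=\frac1s\begin{pmatrix}1+f_1cR&f_1RE\\1+f_2cR&f_2RE\end{pmatrix}.
\]
As the rows of $U$ we may take $(0,1)$ and $\lambda=(1+f_2cR,\,-1-f_1cR)$. The first row has $r_1=1$ and contributes nothing to the index. The second gives
\[
\lambda N=\big(0,\ (f_1-f_2)RE/s\big),
\]
whose order is $2$, $3$ and $\infty$ in the three cases. In both models $\ord(\lambda H_1)=2$. The order of $\lambda H_2$ is $1$ in (I) and $2$ in (II). Lemma \ref{smith} gives the following values of $(\alpha_1,\alpha_2)$.

\begin{center}
\begin{tabular}{l|ccc}
& white & persistent & absent\\\hline
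Model (I) & $(0,\,1/2)$ & $(1/3,\,2/3)$ & $(1,\,1)$\\
Model (II) & $(0,\,0)$ & $(1/3,\,1/3)$ & $(1,\,1)$
\end{tabular}
\end{center}

With a white disturbance, the circular dependence is therefore harmless in both models. By Remark \ref{selfc} and Lemma \ref{stab}, the law and the costs of any bounded controls adapted to their own observations are limits of those generated by Lipschitz strategies.

The advertising model of \cite{ZS} is of type (I), with the retailer as follower and the manufacturer as leader. Suppose that its second shock to the brand image is persistent. Then a pair of H\"older classes is well posed exactly when the retailer's exponent is at least $1/3$ or the manufacturer's is at least $2/3$.

\begin{Remark}
The white case cannot be reached through nesting. Lemma 3.1 of \cite{ZS} assumes that $W$ is adapted to the uncontrolled observation $Y_1^0=W+\int f_1x^0dt$. The uncontrolled state $x^0$ would then be adapted to it too, and its filtering variance would vanish. But the Riccati equation for this variance gives it the derivative $\bar c^2>0$ at $t=0$.
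\end{Remark}

\section{Application to an LQ Game in the Strong Formulation}

The outcomes of Proposition \ref{secret} are weak solutions. We now show that the same phenomenon can occur on the fixed filtration $\F^{W,\bar W}$ used in \cite{ZS}.

Take model (I) with $\zeta=0$, so that $\bar W$ appears in none of its equations. Add an unobserved state $z$, steered by a second control $u$ of the follower:
\[
dz=u\,dt+d\bar W,\qquad z(0)=0.
\]
For $M>0$, the costs are
\[
J_1=\frac12\E\Big[\int_0^T(v_1^2+u^2)\,dt+Mz(T)^2\Big],\qquad J_2=\frac12\E\Big[\int_0^Tv_2^2\,dt+Mz(T)^2\Big].
\]
All controls are square integrable and adapted to $\F^{W,\bar W}$. As in \cite{ZS}, the leader chooses a process $v_2$ adapted to both $\F^W$ and $\F^{Y_2}$. We compare two classes for the follower:
\begin{itemize}
\item $\mathcal U^{\rm own}(v_2)$ consists of the pairs $(v_1,u)$ adapted to the observation $Y_1$ generated by $(v_1,v_2)$.
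\item $\mathcal U^{\rm dec}(v_2)$ consists of those that are also adapted to the uncontrolled observation $Y_1^0$. This is the state decomposition requirement of \cite[Definition 2.2]{ZS}.
\end{itemize}
For either class $\mathcal U$, define the leader's value using the least favourable nearly optimal replies:
\[
V=\inf_{v_2}\ \lim_{\ep\downarrow0}\ \sup\Big\{J_2:\ (v_1,u)\in\mathcal U(v_2),\ J_1\le\inf_{\mathcal U(v_2)}J_1+\ep\Big\}.
\]

\begin{theorem}\label{gap}
For all constants $A,B_1,B_2,c,f_1$ with $f_1B_1B_2\ne0$, we have $V^{\rm dec}=MT/2$, whereas $V^{\rm own}=o(M)$ as $M\to\infty$.
\end{theorem}

\begin{proof}
In $\mathcal U^{\rm dec}(v_2)$, the control $u$ is a functional of $W$. Hence $\E z(T)^2\ge T$ and $J_2\ge MT/2$. If $v_2=0$, then $J_2\le J_1$, and the zero reply gives $J_1=MT/2$. So $V^{\rm dec}=MT/2$.

For the second claim, put $\widetilde Y_1=(1+f_1cR)^{-1}(Y_1-y_1^0)$. This process generates the same filtration as $Y_1$, and
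\[
\widetilde Y_1=W+\frac{f_1}{s(s-A+f_1c)}(B_1v_1+B_2v_2).
\]
Fix $\eta\in(0,T)$. Choose disjoint open intervals $I_0,I_1,\dots$ in $(T-\eta,T-\eta/2)$, with $I_{k+1}$ before $I_k$. Choose nonzero $\varphi_k\in C_c^\infty(I_k)$ so small that
\[
w_k:=f_1^{-1}\big[\varphi_k'-(A-f_1c)\varphi_k\big]\quad\text{satisfies}\quad|w_k|\le1.
\]
The input $B_1v_1+B_2v_2=w_k$ adds exactly the drift $\varphi_k$ to $\widetilde Y_1$. The functions $\varphi_k$ and $w_k$ are linearly independent, because $\varphi_k$ has compact support. So their span contains a function $\psi_k$ with $\int\psi_k\varphi_k\,dt=1$ and $\int\psi_kw_k\,dt=0$.

Let $\theta=\frac12+\frac1\pi\arctan\bar W(T-\eta)$. For $k\ge1$, put $a_k=\{\int\psi_k\,dW\}$ and $b_k=\{a_k+\theta\}$. For $\Lambda>0$, define bounded $\F^{W,\bar W}$-adapted controls by
\[
B_1v_1=\sum_{k\ge1}b_{k+1}w_k,\qquad B_2v_2=\Lambda a_1w_0-\sum_{k\ge1}a_{k+1}w_k.
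\]
For $k\ge1$ we then have
\[
\int\psi_k\,dY_2=\int\psi_k\,dW,\qquad\int\psi_k\,d\widetilde Y_1=\int\psi_k\,dW+b_{k+1}-a_{k+1}\equiv a_k+\theta\pmod1.
\]
Thus $a_k=\{\int\psi_k\,dY_2\}$ and $b_k=\{\int\psi_k\,d\widetilde Y_1\}$. It follows that $v_2$ is adapted to both $W$ and $Y_2$, and that $v_1$ is adapted to $Y_1$.

By time $T-\eta/2$, the follower knows
\[
\hat\theta:=b_1-\Lambda^{-1}\int\psi_0\,d\widetilde Y_1\equiv\theta-\Lambda^{-1}\int\psi_0\,dW\pmod1.
\]
Choose a continuous function $h$ on $\TT$ with $\E|h(\theta)-\bar W(T-\eta)|^2<\eta$. By bounded convergence, the same inequality holds for $h(\hat\theta)$ when $\Lambda$ is large. Let $u=-2h(\hat\theta)/\eta$ on $(T-\eta/2,T]$, and $u=0$ earlier. Then $(v_1,u)\in\mathcal U^{\rm own}(v_2)$, and
\[
\E z(T)^2=\E|\bar W(T)-h(\hat\theta)|^2<2\eta.
\]

These controls do not depend on $M$. So the follower's infimum against $v_2$ is at most $C_\eta+M\eta$. Every reply satisfies $J_2\le J_1+\frac12\E\int v_2^2\,dt$. Hence $0\le V^{\rm own}\le C_\eta'+M\eta$, with $C_\eta'$ independent of $M$. Since $\eta$ is arbitrary, the claim follows.
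\end{proof}

In this game, adaptedness to his own observation lets the follower cancel almost all of a noise that nobody observes. Some further restriction on admissibility, such as the one in \cite{ZS}, is therefore needed to exclude this.

\section{Concluding Remarks}

Under (A1) and (A2), and for strategies of linear growth, two indices decide whether a partially observed two-player linear game is well defined on given H\"older classes. It is enough for one player to meet his or her own threshold, and no nesting of information is needed. If neither does, some strategies fail to determine the costs. For measurable strategies, the criterion extends to any number of players.

The criteria concern uniqueness in law. Section 5 shows that the failure can occur among strong solutions, but we have not characterized all the systems for which it does. Time-varying coefficient matrices and sharp H\"older exponents for three or more players are also not covered. Finally, Corollary \ref{game} gives an equilibrium only on compact sets of strategies, and it does not compute one.

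\end{document}
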